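\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G_d}
\newcommand{\X}{\mathcal X}
\newcommand{\Lt}{\widetilde{\mathcal L}}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\re}{Re}

\title{A short proof of consistency for Gamma convolutions\\
estimated through random projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multivariate Gamma convolutions can be fitted in high dimension by minimizing
a loss, due to Laverny, that compares the shifted cumulants of orders
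$0,\dots,m$ of random projections. We give a short, self-contained proof that
the fitted density converges almost surely in $L^2$. The term of order zero
forces weak convergence, and a greedy choice of basis among the true scales
turns weak convergence into $L^2$ convergence. The argument also shows that
$m$ need not tend to infinity: every fixed value is enough.
\end{abstract}

\section{Introduction}

Generalized Gamma convolutions originate in the work of Thorin~\cite{thorin}
on infinite divisibility. Bondesson developed the univariate
theory~\cite{bondesson92} and a multivariate extension~\cite{bondesson09},
whose basic members are the images of independent Gamma variables under
matrices with nonnegative entries.

Their estimation is more recent. Laverny, Masiello, Maume-Deschamps and
Rulli\`ere~\cite{lmmr} fit them by matching Laguerre coefficients. To reach
high dimensions, Laverny~\cite{laverny} linearizes this loss and averages it
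over one-dimensional projections. His main statistical result,
\cite[Theorem~4.2]{laverny}, is that the minimizer of the projected loss is
strongly consistent in $L^2$. Gonin, Masiello and
Maume-Deschamps~\cite{gonin} have since studied a different estimator, based
on a kernel Stein discrepancy.

The only earlier argument that we know for this theorem is the original one.
It proves that random directions are unisolvent, uses them to reconstruct
multivariate moments, and returns to the Laguerre loss by a Taylor expansion.
It then invokes the consistency theorem of~\cite{lmmr}, which rests on the
exponential decay of multivariate Laguerre coefficients.

We replace the whole chain, including the imported theorem, by two
observations. First, a single coordinate of the loss already compares Laplace
transforms on a cube. Second, Gamma convolutions that converge weakly to one
with a square integrable density converge in $L^2$. Only textbook facts are
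assumed.

The second observation has several antecedents. For $d=1$, weak convergence
is known to imply convergence of the Thorin measures and pointwise
convergence of the densities \cite[Section~3.1 and
Theorem~4.1.5]{bondesson92}. We take from~\cite{lmmr} the change of variables
that turns shifted cumulants into moments on a simplex. Our subspace
condition is a case of Weinberg's power counting~\cite{weinberg}, and the
greedy basis is that of matroid theory~\cite{edmonds}. Similar choices of
bases give finiteness and stability of Brascamp--Lieb
constants~\cite{barthe,bbfl}. We prove what we need of these ideas.

The plan is the following.
\begin{itemize}
\item Section~\ref{sec:def} defines the model and the loss.
\item Sections~\ref{sec:weak} and~\ref{sec:dens} contain the entire proof,
and Section~\ref{sec:concl} concludes.
\item The appendices are not used in the proof. They justify the way we read
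the original statement, which is set out in Remark~\ref{rem:reading}.
\end{itemize}

\section{Thorin measures and the projected loss}\label{sec:def}

\begin{remark}[Notations]
Vectors are bold. For $\bm x\in\R_+^d$ and $\bm k\in\mathbb N^d$ we write
$|\bm x|=\sum_jx_j$ and $\bm x^{\bm k}=\prod_jx_j^{k_j}$. The symbol
$\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_2$ is the norm
of $L^2(\R_+^d)$.
\end{remark}

\begin{definition}[Gamma convolutions]
Let $\sigma$ be a positive measure on $\R_+^d$ made of finitely many atoms.
The Gamma convolution $\G(\sigma)$ with Thorin measure $\sigma$ is the law
with moment generating function $M_\sigma=e^{K_\sigma}$, where
\[
K_\sigma(\bm t)=-\int\ln(1-\langle\bm s,\bm t\rangle)\,\sigma(d\bm s),
\qquad \re\bm t\le\bm 0 .
\]
Its density, if any, is $f_\sigma$. It is \emph{well-behaved} (w.b.) if
$\sigma$ has total mass $|\sigma|\ge1$ and every family of rays that carries
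more than half of this mass spans $\R^d$.
\end{definition}

All Thorin measures are finitely atomic unless stated otherwise. The
characteristic function satisfies
\begin{equation}\label{eq:cf}
|M_\sigma(\ii\bm t)|^2
=\exp\Big(-\int\ln(1+\langle\bm s,\bm t\rangle^2)\,\sigma(d\bm s)\Big),
\qquad \bm t\in\R^d .
\end{equation}
The true Thorin measure is $\nu=\sum_{i=1}^n\alpha_i\delta_{\bm s_i}$, with
$\alpha_i>0$ and distinct nonzero $\bm s_i$ (an atom at the origin has no
effect). The dataset $\X=(\bm X_1,\dots,\bm X_N)$ consists of the first $N$
terms of an i.i.d.\ sequence with law $\G(\nu)$, and
$\widehat M(\bm t)=\frac1N\sum_je^{\langle\bm t,\bm X_j\rangle}$.

\begin{definition}[Shifted moments and Thorin moments]
Fix $m\ge0$. For a law on $\R_+$ with moment generating function $M=e^K$, the
vectors $\bm\mu=(\mu_0,\dots,\mu_m)$ and $\bm\tau=(\tau_0,\dots,\tau_m)$ are
given by
\[
\mu_k=M^{(k)}(-1),\qquad \tau_0=K(-1),\qquad
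\tau_k=\frac{K^{(k)}(-1)}{(k-1)!}\quad(k\ge1).
\]
The chain rule gives $\bm\mu=\bm B(\bm\tau)$, where $\bm B$ is a
diffeomorphism from $\R^{m+1}$ onto $(0,\infty)\times\R^m$ with
$B_0(\bm\tau)=e^{\tau_0}$. The Laguerre coefficients are $\bm A\bm\mu$, where
$A_{k,j}=\sqrt2\binom kj(-2)^j/j!$.
\end{definition}

\begin{definition}[Projected loss~\cite{laverny}]
For $\bm c\in[0,1]^d$, let $\bm\tau(\sigma_{\langle\bm c\rangle})$ be the
Thorin moments of the image of $\G(\sigma)$ under
$\langle\bm c,\cdot\rangle$. Let $\hat{\bm\mu}(\bm c)$ and
$\hat{\bm\tau}(\bm c)$ be the shifted and Thorin moments of the empirical law
of the $\langle\bm c,\bm X_j\rangle$, and let $\nabla(\bm c)$ be the Jacobian
of $\bm A\bm B$ at $\hat{\bm\tau}(\bm c)$. The loss is
\begin{equation}\label{eq:loss}
\Lt_m(\X,\sigma)=\int_{[0,1]^d}
\big\|\nabla(\bm c)\big(\hat{\bm\tau}(\bm c)
-\bm\tau(\sigma_{\langle\bm c\rangle})\big)\big\|^2\,d\bm c .
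\end{equation}
\end{definition}

\section{Random projections and weak convergence}\label{sec:weak}

Almost surely, the empirical law of $\X$ converges weakly to $\G(\nu)$. We
call this event $\Omega_0$. It is the only probabilistic input of the proof.

\begin{property}[Small loss implies weak convergence]\label{prop:weak}
On $\Omega_0$, as $N\to\infty$:
\begin{itemize}
\item[(i)] $\Lt_m(\X,\nu)\to0$ for every $m$;
\item[(ii)] if $\Lt_{m_N}(\X,\sigma_N)\to0$ for some integers $m_N\ge0$, then
$\G(\sigma_N)\to\G(\nu)$ weakly.
\end{itemize}
\end{property}

\begin{proof}
Put $\kappa=\inf_N\widehat M(-\bm1)>0$, so that
$\hat\mu_0(\bm c)=\widehat M(-\bm c)\ge\kappa$ on the cube.

(i) Since $0\le x^ke^{-x}\le k!$ on $\R_+$, the vector $\hat{\bm\mu}(\bm c)$
stays in the compact set $[\kappa,1]\times[0,m!]^m$ and converges to its true
value $\bm\mu(\bm c)$. For $\sigma=\nu$, the integrand of~\eqref{eq:loss} is
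a fixed continuous function of $(\hat{\bm\mu}(\bm c),\bm\mu(\bm c))$ that
vanishes on the diagonal. Bounded convergence applies.

(ii) Row $0$ of $\nabla(\bm c)$ is $(\sqrt2\,\widehat M(-\bm c),0,\dots,0)$.
Discarding the other rows gives
\[
2\kappa^2\int_{[0,1]^d}
\big(\ln\widehat M(-\bm c)-\ln M_{\sigma_N}(-\bm c)\big)^2\,d\bm c
\le\Lt_{m_N}(\X,\sigma_N)\to0 .
\]
So every subsequence has a further one along which
$M_{\sigma_N}(-\bm c)\to M_\nu(-\bm c)$ for almost every $\bm c$ in the cube
and, by Helly's theorem, $\G(\sigma_N)$ converges vaguely to a finite measure
$Q$ on $\R_+^d$. For $\bm c\in(0,\infty)^d$, the function
$e^{-\langle\bm c,\cdot\rangle}$ vanishes at infinity on $\R_+^d$. Hence the
Laplace transforms of $Q$ and $\G(\nu)$ agree almost everywhere on the cube,
and on $(0,\infty)^d$ by analyticity. Thus $Q=\G(\nu)$, and vague convergence
to a probability measure is weak convergence.
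\end{proof}

\section{Convergence of the densities}\label{sec:dens}

It remains to control the tails of the characteristic functions. We call
$J\subseteq\{1,\dots,n\}$ a \emph{basis} if $(\bm s_i)_{i\in J}$ is a basis
of $\R^d$.

\begin{property}[Greedy basis]\label{prop:greedy}
If $\G(\nu)$ has a density in $L^2$, there is $p>\frac12$ such that, for all
$\ell_1,\dots,\ell_n\ge0$, some basis $J$ satisfies
\[
\sum_{i=1}^n\alpha_i\ell_i\ \ge\ p\sum_{i\in J}\ell_i .
\]
\end{property}

\begin{proof}
Let $W\ne\R^d$ be a linear subspace. By the theorems of Plancherel and
Fubini,
$|M_\nu(\ii\bm t)|^2=\prod_i(1+\langle\bm s_i,\bm t\rangle^2)^{-\alpha_i}$ is
integrable on some translate of $W^\perp$. There the factors with
$\bm s_i\in W$ are constant, so the product is at least a positive multiple
of $(1+\|\bm t\|^2)^{-\nu(W^c)}$. Hence $\nu(W^c)>\frac12\codim W$. Both
sides take finitely many values, so for some $p>\frac12$,
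\[
\nu(W^c)\ge p\codim W\qquad\text{for every subspace }W .
\]
In particular the $\bm s_i$ span $\R^d$.

List the $\bm s_i$ by increasing $\ell_i$, and keep those that are not in the
span of their predecessors. This gives a basis $J$. For $h\ge0$, the kept
vectors with $\ell_i\le h$ form a basis of
$W_h=\operatorname{span}\{\bm s_i:\ell_i\le h\}$. Therefore
\[
\sum_{i:\,\ell_i>h}\alpha_i\ \ge\ \nu(W_h^c)\ \ge\ p\codim W_h
\ =\ p\,\#\{i\in J:\ell_i>h\}.
\]
Integrate over $h\ge0$.
\end{proof}

\begin{property}[Weak convergence implies $L^2$ convergence]\label{prop:L2}
If $\G(\sigma_N)\to\G(\nu)$ weakly and $f_\nu\in L^2$, then $\G(\sigma_N)$
has a density in $L^2$ for large $N$, and $\|f_{\sigma_N}-f_\nu\|_2\to0$.
\end{property}

\begin{proof}
Choose disjoint closed balls $U_i$ centred at the $\bm s_i$ and avoiding
$\bm0$. We take them so small that, for a constant $C$ and every basis $J$,
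each matrix $\bm S$ with rows $\bm u_i\in U_i$, $i\in J$, is invertible with
$\|\bm S^{-1}\|\le C$ and $|\det\bm S^{-1}|\le C$.

We first show that $\liminf_N\sigma_N(U_i)\ge\alpha_i$. The functions
$\bm x^{\bm k}e^{-|\bm x|}$ are bounded and continuous on $\R_+^d$, so all
derivatives of $M_{\sigma_N}$ at $-\bm1$ converge to those of $M_\nu$. The
same then holds for the logarithms, whose derivatives are
\[
\partial^{\bm k}K_\sigma(-\bm1)=(|\bm k|-1)!\int\bm y^{\bm k}\,\sigma(d\bm s),
\qquad \bm y=\frac{\bm s}{1+|\bm s|},\quad\bm k\ne\bm0 .
\]
Thus $\int|\bm y|h(\bm y)\,d\sigma_N\to\int|\bm y|h(\bm y)\,d\nu$ for every
polynomial $h$. By the Weierstrass theorem, this extends to every continuous
$h$ on the simplex $\{\bm y\ge\bm0,\,|\bm y|\le1\}$. A continuous function of
$\bm s$ that lies between $0$ and $\mathbf 1_{U_i}$ and equals $1$ at
$\bm s_i$ is of the form $|\bm y|h(\bm y)$, which proves the claim.

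Take $p$ from Property~\ref{prop:greedy} and $\theta<1$ with
$\theta p>\frac12$. Then $g(\bm v)=\prod_{j=1}^d(1+v_j^2)^{-\theta p}$ is
integrable on $\R^d$. Let $N$ be so large that
$\sigma_N(U_i)\ge\theta\alpha_i$ for all $i$. Draw independent vectors
$\bm u_i$ from the normalized restrictions of $\sigma_N$ to the $U_i$, and
let $\bm S_J$ be the matrix with rows $\bm u_i$, $i\in J$. For
$\bm t\in\R^d$ put $\ell_i=\E\ln(1+\langle\bm u_i,\bm t\rangle^2)$.
Equation~\eqref{eq:cf}, Property~\ref{prop:greedy} and Jensen's inequality
give, in this order,
\[
|M_{\sigma_N}(\ii\bm t)|^2
\le\exp\Big(-\theta\sum_{i=1}^n\alpha_i\ell_i\Big)
\le\sum_{J\text{ basis}}\exp\Big(-\theta p\sum_{i\in J}\ell_i\Big)
\le\sum_{J\text{ basis}}\E\,g(\bm S_J\bm t).
\]
Substituting $\bm v=\bm S_J\bm t$, we obtain for all $R\ge0$
\[
\int_{\|\bm t\|\ge R}|M_{\sigma_N}(\ii\bm t)|^2\,d\bm t
\le\binom nd\,C\int_{\|\bm v\|\ge R/C}g(\bm v)\,d\bm v .
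\]
The right side is finite, does not depend on $N$, and tends to $0$ as
$R\to\infty$. On $\|\bm t\|\le R$, the characteristic functions converge
pointwise and are bounded by $1$. So they converge in $L^2(\R^d)$, and
Plancherel's theorem gives both assertions.
\end{proof}

\begin{theorem}[Consistency of the projected loss]\label{thm:main}
Suppose that the data have a well-behaved density $f=f_\nu\in L^2$. Almost
surely, for every $m\ge0$, any global minimizers $\tilde\nu_{N,m}$ of
$\Lt_m(\X,\cdot)$ over the w.b.\ measures satisfy
\[
\|f-f_{\tilde\nu_{N,m}}\|_2^2\xrightarrow[N\to\infty]{}0 .
\]
In particular,
$\lim_{m\to\infty}\lim_{N\to\infty}\|f-f_{\tilde\nu_{N,m}}\|_2^2=0$ almost
surely.
\end{theorem}

\begin{proof}
Work on $\Omega_0$. Since $\nu$ is a candidate,
$\Lt_m(\X,\tilde\nu_{N,m})\le\Lt_m(\X,\nu)$, which tends to $0$ by
Property~\ref{prop:weak}(i). Apply Property~\ref{prop:weak}(ii), then
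Property~\ref{prop:L2}.
\end{proof}

No bound is imposed on the number, the weights or the positions of the fitted
atoms. Well-behavior only serves to make $\nu$ a candidate. The same proof
covers any Thorin measures with
$\Lt_m(\X,\sigma_N)\le\Lt_m(\X,\nu)+o(1)$, so the minimum need be neither
attained nor unique.

\begin{remark}[The original statement]\label{rem:reading}
Theorem~\ref{thm:main} contains \cite[Theorem~4.2]{laverny}, with two
conventions of that paper made explicit.
\begin{itemize}
\item The density is square integrable. The Laguerre expansion
in~\cite{laverny} presupposes this. It does not follow from well-behavior,
and without it no estimator is consistent (Appendix~\ref{app:L2}).
\item The limit is written there as $N\to\infty$, $I\to\mathbb N^d$, with
$I=\{\bm k:|\bm k|\le m\}$, and the argument given there lets $N\to\infty$ at
fixed $m$. Appendix~\ref{app:m} shows that $m$ may also grow like a power of
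$N$, and that the assertion is false if the growth of $m$ is unrestricted.
\end{itemize}
\end{remark}

\section{Conclusion}\label{sec:concl}

The Thorin moments of the projection along $\bm c$ describe the cumulant
generating function at $-\bm c$, and not at the fixed point $-\bm1$. As
$\bm c$ varies, the moment of order zero alone identifies the law, so no
multivariate moment has to be reconstructed. The positivity of the Thorin
measure then supplies the compactness in $L^2$.

We have not treated the computation of the minimizer. The gradient-flow
statement of \cite[Section~5]{laverny} is a separate result, imported from
Chizat~\cite{chizat}. It needs some hypothesis on the data, since it asserts
that the minimum over all positive measures is attained. Indeed, for a single
observation $\bm x\ne\bm0$, the loss of $j\delta_{\bm x/j}$ tends to $0$ as
$j\to\infty$. Yet no measure has loss $0$, because a nonzero function
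$\bm c\mapsto-K_\sigma(-\bm c)$ is strictly concave along interior rays and
cannot equal $\langle\bm c,\bm x\rangle$.

\appendix

\section{Square integrability}\label{app:L2}

\begin{property}
Let $d=3$, $\bm s_i=(1,i,i^2)$ and
$\nu_\lambda=\frac14\sum_{i=1}^5\delta_{\lambda\bm s_i}$ for $\lambda>0$.
These measures are well-behaved. For any measurable density estimators $g_N$
and all but countably many $\lambda$, data drawn from $f_{\nu_\lambda}$
almost surely give $\|g_N-f_{\nu_\lambda}\|_2=\infty$ for all $N$.
\end{property}

\begin{proof}
The total mass is $5/4$ and any three atoms span $\R^3$, so $\nu_\lambda$ is
well-behaved and has a density $f_{\nu_\lambda}$. As $\bm t\to\infty$ in
$\R_+^3$,
\[
|M_{\nu_\lambda}(\ii\bm t)|\sim
\lambda^{-5/4}\prod_{i=1}^5\langle\bm s_i,\bm t\rangle^{-1/4}.
\]
The product is of order $\|\bm t\|^{-5/4}$, which is not square integrable at
infinity. Hence $f_{\nu_\lambda}-f_{\nu_{\lambda'}}\notin L^2$ for
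$\lambda\ne\lambda'$. For each $N$, the sets
$\{\X\in\R_+^{3N}:\|g_N-f_{\nu_\lambda}\|_2<\infty\}$ are therefore disjoint,
and only countably many have positive Lebesgue measure. The claim follows
since $\X$ has a density.
\end{proof}

\section{Growth of the precision parameter}\label{app:m}

Put $w=w(z)=(1+z)/(1-z)$. The Laguerre functions
$\varphi_k(x)=\sqrt2e^{-x}L_k(2x)$ satisfy
$\sum_k\varphi_k(x)z^k=\frac{\sqrt2}{1-z}e^{-xw}$, so $(\bm A\bm\mu)_k$ is
the coefficient of $z^k$ in $\frac{\sqrt2}{1-z}e^{K(-w)}$. Differentiating in
$K$ shows that the integrand of~\eqref{eq:loss} is the sum of the squared
coefficients of $z^0,\dots,z^m$ in
\begin{equation}\label{eq:gen}
\frac{\sqrt2}{1-z}\,\widehat M(-w\bm c)
\big(\ln\widehat M(-w\bm c)-K_\sigma(-w\bm c)\big).
\end{equation}

\begin{property}[Polynomial growth is allowed]\label{prop:poly}
Let $\omega=\max(1,|\nu|)$ and $0<\gamma<1/(2\omega)$. Almost surely, the
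convergence in Theorem~\ref{thm:main} holds along every sequence
$m_N\le N^\gamma$.
\end{property}

\begin{proof}
By Properties~\ref{prop:weak}(ii) and~\ref{prop:L2}, it suffices to show that
$\Lt_{m_N}(\X,\nu)\to0$. Fix $\beta\in(\gamma\omega,\frac12)$, and consider
the $\bm t$ with $\re\bm t\le\bm0$ and $\max_j|t_j|\le2N^\gamma$. On this
set, $|M_\nu|$ is at least a positive multiple of $N^{-\gamma\omega}$, and
almost surely $\sup|\widehat M-M_\nu|=O(N^{-\beta})$. Indeed, Hoeffding's
inequality and the Borel--Cantelli lemma give the last bound on a grid of
mesh $1/N$, and the Lipschitz constants stay bounded since
$\E|\bm X_1|<\infty$.

Let $r=1-N^{-\gamma}$. For large $N$ and $\sigma=\nu$, the
function~\eqref{eq:gen} is thus holomorphic on $|z|\le r$ and is
$O(N^{-\beta}/|1-z|)$ there, uniformly in $\bm c$. Parseval's identity on
$|z|=r$ gives
\[
\Lt_{m_N}(\X,\nu)=O\big(r^{-2m_N}N^{-2\beta}(1-r^2)^{-1}\big)
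=O(N^{\gamma-2\beta})\to0.\qedhere
\]
\end{proof}

\begin{property}[Unrestricted growth is not]
Let $d=1$ and $\nu=2\delta_1$. Almost surely, for each large $N$, there are
infinitely many $m$ for which no w.b.\ minimizer $\tilde\nu$ of
$\Lt_m(\X,\cdot)$ satisfies $\|f_\nu-f_{\tilde\nu}\|_2\le\frac14$.
\end{property}

\begin{proof}
Write $F(u)=\widehat M(-u)$. Almost surely the $X_j$ are positive and
rationally independent. By the previous proof, for large $N$ the function $F$
has no zero with $\re u\ge0$ and $|u|\le1$. Fix such an $N\ge3$.

Let $a_k(c)$, $b_k^\sigma(c)$ and $b_k(c)$ be the coefficients of $z^k$ in
the products of $\frac{\sqrt2}{1-z}F(cw)$ with $-\ln F(cw)$, $-K_\sigma(-cw)$
and $cw$, respectively. Put
$\langle a,b\rangle_m=\sum_{k\le m}\int_0^1a_kb_k\,dc$. By~\eqref{eq:gen},
$\Lt_m(\X,\sigma)=\|a-b^\sigma\|_m^2$.

\emph{A consequence of minimality.} Suppose that a minimizer satisfies
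$\|f_\nu-f_{\tilde\nu}\|_2\le\frac14=M_\nu(-1)$. The Cauchy--Schwarz
inequality against $e^{-x}$ gives
$M_{\tilde\nu}(-1)\ge\frac14(1-2^{-1/2})$, which bounds
$\int\ln(1+s)\,d\tilde\nu$. For $\re u\ge0$ we have
$|\ln(1+su)|\le(1+|u|)\ln(1+s)$. So Cauchy's estimates give
$\|b^{\tilde\nu}\|_m+\|b\|_m\le e^{o(m)}$, uniformly over such $\tilde\nu$.
Comparing $\tilde\nu$ with the w.b.\ measure $\tilde\nu+s^{-1}\delta_s$ and
letting $s\to0$ yields
\begin{equation}\label{eq:upper}
\langle a,b\rangle_m\le\langle b^{\tilde\nu},b\rangle_m+\tfrac12\|b\|_m^2
\le e^{o(m)} .
\end{equation}
We show that the left side is exponentially large for infinitely many $m$.

\emph{Zeros of $F$.} For small $x>0$, the numbers $e^{-xX_j}$ are the side
lengths of a polygon, so some function
$\frac1N\sum_je^{\ii\theta_j}e^{-uX_j}$ vanishes at $u=x$. By Kronecker's
theorem it is a locally uniform limit of vertical translates of $F$. By
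Hurwitz's theorem, $F$ has a zero with $\re u>0$. Let $z_1,\dots,z_q$ be the
zeros of $F(w(z))$ of least modulus $r\in(0,1)$. They are not real, and
$u_j=w(z_j)$ satisfies $|u_j|>1$. Let $n_j$ be their multiplicities and
$n_0=\min_jn_j$.

The disc $D=w(\{|z|\le r\})$ is invariant under $u\mapsto1/\bar u$. If
$u\in D$ and $0\le c<1$, then either $|cu|\le1$, or $cu$ lies strictly
between $u$ and $1/\bar u$, hence in the interior of $D$. In both cases
$F(cu)\ne0$. By compactness, for each $\delta>0$ there is $r'>r$ such that
$a_k(c)=O(r'^{-k})$ uniformly for $c\le1-\delta$. This range is negligible
below.

\emph{Asymptotics.} Take $r_1$ slightly larger than $r$, and then $\delta$
small. For $c\in[1-\delta,1]$, the zeros of $F(cw(z))$ in $|z|\le r_1$ are
$z_j(c)=(u_j-c)/(u_j+c)$. Push the contour in Cauchy's formula for $a_k(c)$
to $|z|=r_1$, with radial slits issuing from these zeros. Across the $j$th
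slit, the generating function jumps by
$\pm2\pi\ii n_j\frac{\sqrt2}{1-z}F(cw)$, which vanishes to exact order $n_j$
at $z_j(c)$. Integrating along $z=z_j(c)e^v$ gives, uniformly in $c$,
\[
a_k(c)=k^{-n_0-1}\sum_{j=1}^qz_j(c)^{-k}\big(g_j(c)+O(1/k)\big),
\]
where the $g_j$ are continuous and $g_j(1)\ne0$ if $n_j=n_0$.

Next, $b_k(c)=-\frac cN\sum_j\varphi_k'(cX_j)$ and
$-\varphi_k'(x)=\sqrt2e^{-x}(L^{(1)}_k+L^{(1)}_{k-1})(2x)$. Fej\'er's formula
\cite[Theorem~8.22.1]{szego} states that, locally uniformly in $x>0$,
\[
e^{-x/2}L_k^{(1)}(x)
=\pi^{-1/2}x^{-3/4}k^{1/4}\cos\big(2\sqrt{kx}-\tfrac{3\pi}4\big)+O(k^{-1/4}).
\]
Thus $b_k(c)=(kc)^{1/4}\big(P(\sqrt{kc})+o(1)\big)$ uniformly on
$[1-\delta,1]$, where
$P(y)=\sum_jp_j\cos(2\sqrt{2X_j}\,y-\frac{3\pi}4)$ with all $p_j>0$.

The numbers $\lambda_j=-z_j'(1)/z_j=2/(u_j-u_j^{-1})$ have positive real
part. For $c=1-v/k$, the ratio $(z_j(c)/z_j)^{-k}$ tends to
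$e^{-\lambda_jv}$, and is dominated by $e^{-v\re\lambda_j/2}$ if $\delta$ is
small. Also $P(\sqrt{k-v})-P(\sqrt k)\to0$ for fixed $v$. Dominated
convergence, first in the integral over $v$ and then in the sum over $m-k$,
gives
\[
\langle a,b\rangle_m=m^{-n_0-7/4}\,r^{-m}\big(P(\sqrt m)\,Q(m)+o(1)\big),
\qquad
Q(m)=\sum_{j=1}^q\frac{g_j(1)}{\lambda_j(1-z_j)}\Big(\frac r{z_j}\Big)^m .
\]

\emph{Signs.} The sequence $Q$ is bounded, and it is real by conjugation
symmetry. The numbers $r/z_j$ are distinct, of modulus one, and different
from $1$. So, uniformly over long runs of consecutive integers, the mean of
$Q$ tends to $0$ and its mean square tends to a positive limit. Hence, for
small $\eta>0$, every long enough run contains an $m$ with $Q(m)>\eta$.
Likewise $P$ has mean zero and positive mean square, so for small $\eta$ it
exceeds $2\eta$ at arbitrarily large points. As $P$ is Lipschitz,
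$P(\sqrt m)>\eta$ on arbitrarily long runs. Thus $P(\sqrt m)Q(m)>\eta^2$ for
infinitely many $m$, and all but finitely many of these
violate~\eqref{eq:upper}.
\end{proof}

\end{document}
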